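\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Exact Recovery for\\ Graph Canonical Correlation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph canonical correlation analysis (gCCA) selects associated variables in two
datasets by greedily deleting rows and columns of a truncated cross-correlation
matrix. Its main theoretical guarantee is that a biclique of correlated variables
is recovered exactly with high probability. The original proof controls the noise
accumulated during the deletions by a supermartingale. We observe that, at the
threshold used in that theorem, the truncation has already removed all of this
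noise with high probability. The theorem then follows from a union bound and
Bernoulli's inequality. The new proof needs no independence assumption on the
sample correlations, gives an explicit interval of tuning parameters, and requires
a sample size that is only logarithmic in the numbers of variables.
\end{abstract}

\section{Introduction}

Canonical correlation analysis measures the association between random vectors
$X\in\mathbb{R}^p$ and $Y\in\mathbb{R}^q$ through their most correlated linear
combinations \citep{hotelling}. When $p$ and $q$ are large, as in multi-omics
studies, one also wants to know which variables carry the association. Sparse
methods select them by penalization \citep{witten}. \citet{gcca} proposed graph
canonical correlation analysis (gCCA), which instead searches the cross-correlation
matrix for a dense block. The search combines greedy peeling
\citep{asahiro,charikar} with a size-penalized density of the kind studied by
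\citet{kawase} and \citet{wu}.

The main result of \citet[Theorem~1]{gcca} states that this search recovers a
$p_0\times q_0$ block of nonzero correlations exactly, with high probability, under
a sample size condition of order $\max(p,q)^2/\min(p_0,q_0)^2$ up to logarithmic
terms. Its proof uses three lemmas, an independence assumption, a stopped
supermartingale, separate timelines for rows and columns, and a reconciliation of
upper and lower bounds on the tuning parameter. \citet{gids} later gave screening
and recovery guarantees for a related procedure, and noted that hard thresholding
makes the variance of the null entries exponentially small in the sample size.
That work concerns a different algorithm and a quasi-biclique model, so our
comparison is with the proof in \citet{gcca}.

In this paper, we prove the theorem in about half a page. The sample size
condition already implies that, with high probability, the truncated matrix is
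\emph{exactly zero} outside the block and positive inside it. The algorithm must
then delete the irrelevant rows and columns first, and Bernoulli's inequality shows
that the objective peaks when they are gone.

Several ingredients come from earlier work. That thresholding recovers a zero
pattern is a standard fact in covariance estimation \citep{rothman}; see also
\citet{bickel}. The entrywise union bound, the plan of treating first the deletion
order and then the objective, and the comparison of sub-blocks through their
extreme entries all appear in \citet{gcca}. Our contribution is to use the exact
zeros, which removes the martingale analysis and the lower bound on the tuning
parameter, and to settle the remaining comparison in one line. The proof invokes
no result from these papers.

Section~\ref{sec:methods} recalls the algorithm, and Section~\ref{sec:theory}
contains the assumptions, the theorem and its complete proof.
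Section~\ref{sec:discussion} discusses the scope of the argument. Two complements
on tuning, which the theorem does not need, are proved in the Supplementary
Materials.

\section{Methods}\label{sec:methods}

\subsection{Data structure}

We observe $(X,Y)$ on $n$ subjects. Write $\rho_{ij}$ for the correlation of $X_i$
and $Y_j$, and $R_{ij}$ for their sample correlation. For a threshold
$\varepsilon>0$, the truncated absolute correlation matrix has entries
\[
 W_{ij}=|R_{ij}|\,I(|R_{ij}|>\varepsilon),\qquad (i,j)\in[p]\times[q].
\]
A \emph{rectangle} is a set $J=J_X\times J_Y\subseteq[p]\times[q]$. Its size is
$|J|=|J_X||J_Y|$ and its weight is $W(J)=\sum_{(i,j)\in J}W_{ij}$.

\subsection{Estimation}

For a tuning parameter $\lambda$, the gCCA objective of a nonempty rectangle is
\[
 f_\lambda(J)=\frac{W(J)}{|J|^\lambda}.
\]
With one subgraph to extract, Algorithm~1 of \citet{gcca} proceeds as follows.
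\begin{enumerate}
\item Start with the active rectangle $[p]\times[q]$. Among all its rows and
columns, delete one on which the mean of the active entries of $W$ is smallest.
Repeat until the active rectangle is empty.\footnote{This is the stopping rule of
their pseudo-code. If one stops as soon as either side is a singleton, our proof is
unchanged for $p_0,q_0\ge2$.}
\item For each $\lambda$ in a finite grid $\Lambda$, let $\widehat J_\lambda$
maximize $f_\lambda$ over the nonempty rectangles that were active in Step~1.
\item Choose $\lambda^\star\in\Lambda$ by a Kullback--Leibler (KL) criterion,
recalled in Section~\ref{ssec:kl}, and return
$\widehat I_X\times\widehat I_Y=\widehat J_{\lambda^\star}$.
\end{enumerate}
Our results hold for every way of breaking ties.

\section{Theoretical Properties of gCCA}\label{sec:theory}

\subsection{Assumptions}

We use the concentration assumption of \citet[Assumption~1]{gcca} and the model in
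which their theorem is stated (their Section~3.2).

\begin{assumption}[Concentration]\label{ass:tail}
There are $s_1,s_2>0$ such that, for all $(i,j)$ and all $a>0$,
\[
 \mathbb{P}(|R_{ij}-\rho_{ij}|>a)\le s_1\exp\left(-\frac{na^2}{2s_2^2}\right).
\]
\end{assumption}

\begin{assumption}[Single biclique]\label{ass:block}
There are a nonempty rectangle $B=I_X\times I_Y$ and constants $\rho\in(0,1)$ and
$w\ge1$ such that $\rho\le|\rho_{ij}|\le w\rho$ on $B$ and $\rho_{ij}=0$ outside
$B$.
\end{assumption}

We write $p_0=|I_X|$ and $q_0=|I_Y|$. As in their theorem, the threshold is
$\varepsilon=\rho/2$. Their further assumption, that certain pairs of null sample
correlations are independent, will not be needed.

\subsection{Theoretical results}

Fix $\delta\in(0,1)$ and $\eta\ge2$, and consider the sample size condition
\begin{equation}\label{eq:n}
 n>\frac{2s_2^2\eta^2}{\rho^2}\log\frac{s_1pq}{\delta}.
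\end{equation}
The value $\eta=2$ suffices for the original theorem; a larger value gives a wider
range of $\lambda$. Put
\[
 m=\rho-\frac{\rho}{\eta},\qquad M=w\rho+\frac{\rho}{\eta},\qquad
 \lambda_\eta=\frac mM=\frac{\eta-1}{w\eta+1}\in(0,1).
\]
The following lemma is the only probabilistic step.

\begin{lemma}\label{lem:zero}
Under Assumptions~\ref{ass:tail} and~\ref{ass:block} and condition~\eqref{eq:n},
with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
 W_{ij}=0\ \text{ outside }B\qquad\text{and}\qquad m\le W_{ij}\le M\ \text{ on }B.
\end{equation}
\end{lemma}

\begin{proof}
Condition~\eqref{eq:n} says that $s_1pq\exp\{-na^2/(2s_2^2)\}<\delta$ for
$a=\rho/\eta$, so the same is true for a slightly smaller $a$. By a union bound,
with probability at least $1-\delta$ we have $|R_{ij}-\rho_{ij}|<\rho/\eta$ for all
$(i,j)$. Then $|R_{ij}|<\rho/\eta\le\varepsilon$ outside $B$, and
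$\varepsilon\le m<|R_{ij}|<M$ on $B$.
\end{proof}

Exact recovery is a deterministic consequence of~\eqref{eq:event}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:tail} and~\ref{ass:block} and condition~\eqref{eq:n},
with probability at least $1-\delta$ we have $\widehat J_\lambda=B$ simultaneously
for all $\lambda\in(0,\lambda_\eta]$. In particular, for every grid
$\Lambda\subset(0,\lambda_\eta]$,
\[
 \mathbb{P}(\widehat I_X=I_X\text{ and }\widehat I_Y=I_Y)\ge1-\delta.
\]
\end{theorem}

\noindent\textbf{Proof sketch:} Zero rows and columns are deleted first, so the
algorithm passes through $B$. Earlier rectangles have the same weight and a larger
penalty. Later ones lose too much weight to benefit from their smaller penalty.

\begin{proof}
Suppose that~\eqref{eq:event} holds. While the active rectangle strictly contains
$B$, it has a row outside $I_X$ or a column outside $I_Y$, and every such row or
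column has mean zero. Every row in $I_X$ and every column in $I_Y$ has positive
mean, so none of these is deleted at that step. Hence $B$ eventually becomes the
active rectangle, and every other active rectangle $J$ satisfies $J\supsetneq B$ or
$J\subsetneq B$.

Let $0<\lambda\le m/M$. If $J\supsetneq B$, then $W(J)=W(B)>0$ and $|J|>|B|$, so
$f_\lambda(J)<f_\lambda(B)$. If $\emptyset\ne J\subsetneq B$, put
$x=|B\setminus J|/|J|>0$. Then
\[
 \frac{W(B)}{W(J)}=1+\frac{W(B\setminus J)}{W(J)}
 \ \ge\ 1+\frac mM\,x\ \ge\ 1+\lambda x\ >\ (1+x)^\lambda
 =\frac{|B|^\lambda}{|J|^\lambda},
\]
where the strict inequality is Bernoulli's inequality for $0<\lambda<1$. Again
$f_\lambda(J)<f_\lambda(B)$. Thus $\widehat J_\lambda=B$.
\end{proof}

The original statement is a special case. Its sample size condition involves two
more constants $s_3,s_4>0$, which satisfy
$\mathbb{E}e^{a(R_{ij}-\rho_{ij})}\le s_3e^{s_4^2a^2/n}$ for all $a>0$.

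\begin{corollary}[Theorem~1 of \citealp{gcca}]\label{cor:orig}
Under Assumptions~\ref{ass:tail} and~\ref{ass:block}, suppose that
\[
 n>\frac1{\rho^2}\left(2\sqrt{2s_2^2\log(2s_1pq/\delta)}+T\right)^2,
\]
where
\[
 T=\frac{s_4}{2\min(p_0,q_0)}
 \left(\max(p,q)(1+\log s_3)+\log\frac{4\max(p,q)^2}{\delta}\right).
\]
Then there is a set of $\lambda$ in $(0,1)$, namely $(0,1/(2w+1)]$, for which the
greedy algorithm satisfies
$\mathbb{P}(\widehat I_X=I_X\text{ and }\widehat I_Y=I_Y)\ge1-\delta$.
\end{corollary}

\begin{proof}
Letting $a\downarrow0$ shows that $s_3\ge1$, so $T\ge0$. Dropping $T$
gives~\eqref{eq:n} with $\eta=2$.
\end{proof}

We close with two complements on tuning. The first shows that the user need not
know $\lambda_\eta$, because one sufficiently small grid point is enough for the KL
criterion to select the true block.

\begin{proposition}\label{prop:kl}
If $B\ne[p]\times[q]$, the last conclusion of Theorem~\ref{thm:main} holds for
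every grid $\Lambda$ that contains at least one point of $(0,\lambda_\eta]$.
\end{proposition}

As $n$ grows, \eqref{eq:n} allows $\eta\to\infty$, and $\lambda_\eta$ increases to
$1/w$. The second complement shows that this limit cannot be raised.

\begin{proposition}\label{prop:sharp}
For every $w>1$ and $\lambda_0>1/w$, there is a Gaussian model satisfying
Assumption~\ref{ass:block} in which
$\mathbb{P}(\widehat J_\lambda=B\text{ for some }\lambda\ge\lambda_0)\to0$ as
$n\to\infty$.
\end{proposition}

\citet{gcca} state their theorem for $\lambda$ in $(0,1)$, but use
$\lambda\ge1/2$ in practice. For $w<2$, Theorem~\ref{thm:main} covers
$\lambda=1/2$ as soon as $\eta\ge3/(2-w)$. For $w>2$,
Proposition~\ref{prop:sharp} shows that values below $1/2$ cannot be avoided in
general.

\section{Discussion}\label{sec:discussion}

We have shown that exact recovery by gCCA follows from the zero pattern of the
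truncated matrix. A sample size $n>8s_2^2\rho^{-2}\log(s_1pq/\delta)$ is
sufficient, whatever the size of the block and whatever the dependence among the
sample correlations. The choice $\varepsilon=\rho/2$ is not essential, since the
same proof applies to every $\varepsilon\in[\rho/\eta,\rho-\rho/\eta]$. Each fixed
ratio $\varepsilon/\rho\in(0,1)$ is therefore covered at the cost of a constant
factor in $n$.

The proof also shows the limits of the guarantee. Under its hypotheses,
thresholding alone identifies the block. Greedy deletion should be most useful at
smaller sample sizes, where some null entries survive the threshold and averaging
over rows and columns can help. That regime lies outside both the original theorem
and ours, as does the extraction of several bicliques. We have not revisited the
separate result of \citet[Theorem~2]{gcca} on estimating the canonical correlation
after selection.

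\begin{thebibliography}{10}

\bibitem[Asahiro et~al.(2000)]{asahiro}
Asahiro, Y., Iwama, K., Tamaki, H., and Tokuyama, T. (2000).
Greedily finding a dense subgraph.
\emph{Journal of Algorithms} \textbf{34}, 203--221.

\bibitem[Bickel and Levina(2008)]{bickel}
Bickel, P.~J. and Levina, E. (2008).
Covariance regularization by thresholding.
\emph{Annals of Statistics} \textbf{36}, 2577--2604.

\bibitem[Charikar(2000)]{charikar}
Charikar, M. (2000).
Greedy approximation algorithms for finding dense components in a graph.
In \emph{Approximation Algorithms for Combinatorial Optimization}, 84--95. Springer.

\bibitem[Hotelling(1936)]{hotelling}
Hotelling, H. (1936).
Relations between two sets of variates.
\emph{Biometrika} \textbf{28}, 321--377.

\bibitem[Kawase and Miyauchi(2017)]{kawase}
Kawase, Y. and Miyauchi, A. (2017).
The densest subgraph problem with a convex/concave size function.
arXiv:1703.03603.

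\bibitem[Park et~al.(2025)]{gcca}
Park, H., Bai, S., Ye, Z., Lee, H., Ma, T., and Chen, S. (2025).
Graph canonical correlation analysis.
arXiv:2502.01780.

\bibitem[Park et~al.(2026)]{gids}
Park, H., Ye, Z., and Chen, S. (2026).
A fast screening approach for high-dimensional outcomes and high-dimensional
predictors. arXiv:2606.03018.

\bibitem[Rothman et~al.(2009)]{rothman}
Rothman, A.~J., Levina, E., and Zhu, J. (2009).
Generalized thresholding of large covariance matrices.
\emph{Journal of the American Statistical Association} \textbf{104}, 177--186.

\bibitem[Witten et~al.(2009)]{witten}
Witten, D.~M., Tibshirani, R., and Hastie, T. (2009).
A penalized matrix decomposition, with applications to sparse principal components
and canonical correlation analysis.
\emph{Biostatistics} \textbf{10}, 515--534.

\bibitem[Wu et~al.(2020)]{wu}
Wu, Q., Huang, X., Culbreth, A., Waltz, J., Hong, E., and Chen, S. (2020).
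Extracting brain disease-related connectome subgraphs by adaptive dense subgraph
discovery. bioRxiv, doi:10.1101/2020.10.07.330027.

\end{thebibliography}

\section{Supplementary Materials}

\subsection{Proof of Proposition~\ref{prop:kl}}\label{ssec:kl}

We first recall the criterion. Let $D_{ij}=I(|R_{ij}|>\varepsilon)$. For a
rectangle $J$, let $\pi_1$, $\pi_0$ and $\pi$ be the means of $D$ on $J$, on its
complement and on the whole matrix. If $D_{ij}=1$, set $y_{ij}=\pi$, and set
$x_{ij}=\pi_1$ for $(i,j)\in J$ and $x_{ij}=\pi_0$ for $(i,j)\notin J$. If
$D_{ij}=0$, use $1-\pi$, $1-\pi_1$ and $1-\pi_0$ instead. Step~3 chooses
$\lambda^\star$ to maximize $K(\widehat J_\lambda)$, where
\[
 K(J)=\sum_{i,j}x_{ij}\log\frac{x_{ij}}{y_{ij}}.
\]

\begin{proof}
All $x_{ij}$ and $y_{ij}$ lie in $(0,1]$. For such $x$ and $y$,
\[
 x\log(x/y)=x\log x+x\log(1/y)\le\log(1/y),
\]
with equality exactly when $x=1$. Hence $K(J)\le\sum_{i,j}\log(1/y_{ij})$. This
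bound does not depend on $J$, and it is attained exactly when $D$ is constant on
$J$ and constant on its complement.

On the event~\eqref{eq:event}, $D$ is the indicator of $B$, so $B$ attains the
bound. No other active rectangle does: $D$ is nonconstant on $J$ if
$J\supsetneq B$, and nonconstant on the complement of $J$ if $J\subsetneq B$. By
the proof of Theorem~\ref{thm:main}, $B$ is among the candidates
$\widehat J_\lambda$, $\lambda\in\Lambda$, so it is selected.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Since $k\{(1+1/k)^{\lambda_0}-1\}\to\lambda_0>1/w$, we can fix an integer $k\ge2$
with $1+1/(kw)<(1+1/k)^{\lambda_0}$. Fix $p>k+1$ and $q>2$, and let
$B=[k+1]\times[2]$ and $J=[k]\times[2]$. Set $\rho_{ij}=w\rho$ on $J$,
$\rho_{ij}=\rho$ on $B\setminus J$, and $\rho_{ij}=0$ elsewhere. Take $\rho$ so
small that $w\rho\sqrt{2(k+1)}<1$. The matrix $(\rho_{ij})$ then has operator norm
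less than one, so it is the cross-covariance of a Gaussian pair $(X,Y)$ with
identity marginal covariances.

No $|\rho_{ij}|$ equals $\varepsilon$, so $W_{ij}\to|\rho_{ij}|$ in probability.
Within $B$, the mean of row $k+1$ tends to $\rho$, while the means of the other
rows and of the columns have strictly larger limits. Also
$W(B)/W(J)\to1+1/(kw)$. Thus, with probability tending to one, row $k+1$ has the
strictly smallest mean in $B$, and
\[
 \frac{W(B)}{W(J)}<\left(1+\frac1k\right)^{\lambda_0}
 \le\frac{|B|^\lambda}{|J|^\lambda}\qquad\text{for all }\lambda\ge\lambda_0.
\]
On this event, if $B$ is ever active, then $J$ is active next and has a larger
objective. Hence $\widehat J_\lambda\ne B$ for all $\lambda\ge\lambda_0$.
\end{proof}

\end{document}
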